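\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{nosep,label=(\roman*)}
\newcommand{\RR}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}

\title{Nesterov's Extrapolation Converges for All Momentum Parameters Only in Euclidean Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
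We consider the proximal gradient method with constant Nesterov momentum $\beta$ for strongly convex composite problems on $\RR^n$, where smoothness, strong convexity and the proximal step are all measured in one arbitrary norm.
For the Euclidean norm, Li and Wang prove linear convergence at every $\beta\in[0,1)$.
We show that this property characterizes the norms induced by an inner product.
For any other norm and every $\beta$ close enough to one, there is a problem on which the method, started from rest, enters a cycle.
Cycles also exist without a nonsmooth term, given a suitable initial momentum and a suitable choice of step when the step is not unique.
On the positive side, the method converges linearly in every norm when $0\le\beta\le1/3$.
This range is sharp for the composite class: each $\beta\in(1/3,1)$ fails in the $\ell_1$, $\ell_\infty$, nuclear and spectral norms of large enough dimension.
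\end{abstract}

\section{Introduction}
This paper concerns the problem $\min_{x\in\RR^n}F(x):=f(x)+g(x)$, in which $g$ is proper, closed and convex, and $f$ is $L$-smooth and $\mu$-strongly convex with respect to a norm $\|\cdot\|$.
The proximal gradient operator of that norm is
\[
T(x):=\argmin_{z\in\RR^n}\Big\{g(z)+\ip{\nabla f(x)}{z}+\frac L2\|z-x\|^2\Big\},
\]
and Nesterov's method with constant momentum $\beta$ is
\begin{equation}\label{eq:alg}
x_{k+1}=x_k^++\beta(x_k^+-x_{k-1}^+),\qquad x_{k+1}^+\in T(x_{k+1}).
\end{equation}

Li and Wang \cite{LW} analyze \eqref{eq:alg} in the Euclidean norm, starting from $x_{-1}^+=x_0^+=T(\hat x)$.
For every $\beta\in(0,1)$ they give an explicit $\overline M<1$ such that
\begin{equation}\label{eq:rate}
F(x_k^+)-F(\bar x)\le \overline M^{\,k}\cdot\frac L2\|\hat x-\bar x\|^2,
\end{equation}
where $\bar x$ is the minimizer.
A badly chosen momentum therefore costs time but never convergence.
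Their hypotheses and their algorithm make sense in any norm, whereas their proof rests on an identity for squared Euclidean norms.

Our aim is to determine how much of this theorem survives without that identity.
We prove that the full range $\beta\in[0,1)$ is lost in every norm that is not induced by an inner product, however close to Euclidean it may be.
We also prove that the momentum parameters in $[0,1)$ that work in all norms are exactly those in $[0,1/3]$.

\subsection{Notations}
We write $\ip\cdot\cdot$ and $|\cdot|$ for the standard inner product and norm of $\RR^n$.
The symbol $\|\cdot\|$ stands for an arbitrary norm and $\|\cdot\|_*$ for its dual.
A norm is called \emph{Euclidean} if some inner product induces it.
We set $[t]_+:=\max(t,0)$ and $D_f(x,y):=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$.
Lebesgue measure is denoted by $\vol$.

\subsection{Literature review}
The Euclidean rate of \eqref{eq:alg} is by now well understood.
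The classical analysis treats $\beta^\star:=(1-\sqrt{\mu/L})/(1+\sqrt{\mu/L})$ \cite{Beck,Nes18}, and \cite{LW} treats all $\beta\in(0,1)$.
In the smooth case, Dobson et al.\ \cite{DSZ} improve the classical rate, Pokutta and Stellato \cite{PS} determine the exact asymptotic rate at $\beta^\star$, and Pasechnyuk-Vilensky and Tak\'a\v c \cite{PT} find the leading constants for other tunings.

Outside the Euclidean setting, $T$ is a familiar step.
When $g=0$ it is greedy coordinate descent for the $\ell_1$ norm \cite{Nutini}, scaled sign descent for the $\ell_\infty$ norm, and spectral descent for the spectral norm \cite{BN}.
The standard way to accelerate such a step couples it with a second sequence generated by a mirror map \cite{Nes05,AO}.
Lu et al.\ \cite{LFM} analyze an accelerated greedy coordinate method under an additional technical condition.
Guzm\'an and Nemirovski \cite{GN} prove oracle lower bounds that rule out the accelerated rate in high dimensional $\ell_\infty$ geometry.
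Those bounds limit the speed of a method, but they do not say whether \eqref{eq:alg} converges.
Methods that average gradients \emph{before} computing the steepest descent direction differ from \eqref{eq:alg}, and we make no claim about them.

Cycles are an established obstruction to convergence.
Lessard et al.\ \cite{LRP} and Goujaud et al.\ \cite{GTD} exhibit them for the heavy ball method.
From Goujaud et al.\ \cite{GDT} we borrow the strategy of designing the orbit first and interpolating a function afterwards.
The interpolation itself goes back to Rockafellar's theorem on cyclic monotonicity \cite[Theorem 24.8]{Rock}.
Pokutta and Stellato \cite{PS} also reach prescribed orbits from rest, in the Euclidean case.

Many properties are known to characterize inner product spaces \cite{Amir}.
One example involving an iteration is Stiles's theorem on alternating metric projections in dimension at least three \cite{Stiles}.
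The oblique reflections in our construction are those of Tabachnikov's projective billiards \cite{Tab}.
Our convergence proof uses the customary energy made of the objective gap and the squared step, as in Wen et al.\ \cite{WCP}.
The number $1/3$ also occurs in the work of Alvarez and Attouch \cite{AA}, who study a different question, namely inertial proximal iterations for monotone operators in Hilbert space.
We know of no earlier characterization of the norms in which \eqref{eq:alg} converges for all $\beta$, and of no earlier sharp threshold valid in all norms.

\subsection{Our contributions}
We obtain three results for strongly convex composite problems.
\begin{enumerate}
\item Theorem \ref{thm:conv} proves a bound of the form \eqref{eq:rate} for $0\le\beta\le1/3$, with a factor that depends on neither the norm nor the dimension.
It also allows $\beta$ close to one when the norm is close enough to Euclidean.
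\item Theorem \ref{thm:char} is our main result.
In each non-Euclidean norm, every $\beta$ sufficiently close to one produces a cycle on some problem.
In the composite example $T$ is single valued and the initialization is that of \cite{LW}.
A second example has $g=0$, but it needs a suitable initial pair, and a suitable choice in $T$ if $T$ is set valued.
\item Theorem \ref{thm:third} shows that $1/3$ is optimal.
Each $\beta\in(1/3,1)$ produces a cycle from the initialization of \cite{LW}, in every space that contains $\ell_1^N$ isometrically for a certain $N=N(\beta)$.
This example uses both $f$ and $g$.
\end{enumerate}
In these counterexamples the problem, including its condition number, depends on $\beta$ and on the norm.

\textbf{Outline.}
Section \ref{sec:prelim} fixes the setting.
Section \ref{sec:aux} provides the tools that turn an orbit into a problem, and Section \ref{sec:main} proves the three theorems.
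Section \ref{sec:example} verifies a small instance by hand, which shows that even $\beta^\star$ can fail in $\ell_1^3$.
Two geometric lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Assumptions and the algorithm}
The following is the assumption of \cite{LW}, read in a general norm.

\begin{assumption}[Admissible problems]\label{ass}
The function $f:\RR^n\to\RR$ is differentiable, $g:\RR^n\to\RR\cup\{+\infty\}$ is proper, closed and convex, and $0<\mu\le L$ satisfy
\[
\frac\mu2\|x-y\|^2\le D_f(x,y)\le\frac L2\|x-y\|^2\qquad\text{for all }x,y\in\RR^n.
\]
\end{assumption}

We write $\sigma:=\mu/L$ and denote the unique minimizer of $F$ by $\bar x$.
Dividing $f$ and $g$ by $L$ does not change $T$, so we take $L=1$ in all lemmas and proofs.

\begin{definition}[Runs and cycles]
A \emph{run} is a sequence $(x_k^+)_{k\ge-1}$ that satisfies \eqref{eq:alg} for all $k\ge0$.
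It is a \emph{run from rest} if $x_{-1}^+=x_0^+\in T(\hat x)$ for some $\hat x$.
A sequence \emph{cycles} if it is eventually periodic but not eventually constant.
\end{definition}

If a run cycles, then it does not converge and $F(x_k^+)\not\to F(\bar x)$.
With any sequence $(x_k^+)$, whether or not it is a run, we associate velocities, extrapolated points and residuals:
\begin{equation}\label{eq:vd}
v_k:=x_k^+-x_{k-1}^+,\qquad x_k:=x_{k-1}^++\beta v_{k-1},\qquad d_k:=x_k-x_k^+=\beta v_{k-1}-v_k.
\end{equation}

\subsection{The duality map}
The duality map of the norm is
\[
J(d):=\partial\big(\tfrac12\|\cdot\|^2\big)(d)=\{p:\ip pd=\|d\|^2=\|p\|_*^2\}.
\]

\begin{fact}[{\cite[Sections 23--25]{Rock}} and the Hahn--Banach theorem]\label{fact:J}
The map $J$ is upper semicontinuous and onto, it has nonempty compact values, and $J(td)=tJ(d)$ for $t\in\RR$.
Its inverse is $\partial(\frac12\|\cdot\|_*^2)$.
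The norm is differentiable on a dense set, and $J$ is single valued there.
If $Y$ is a subspace and $d\in Y$, then the duality map $J_Y(d)$ of the restricted norm consists of the restrictions to $Y$ of the functionals in $J(d)$.
\end{fact}

\begin{lemma}[The proximal gradient inequality in a general norm]\label{lem:pg}
Let Assumption \ref{ass} hold and write $d=x-x^+$.
Then $x^+\in T(x)$ if and only if some $p\in J(d)$ satisfies $p-\nabla f(x)\in\partial g(x^+)$.
In that case, for all $z$,
\begin{align}
F(z)&\ge F(x^+)+\ip p{z-x}+\frac12\|d\|^2+\frac\sigma2\|z-x\|^2,\label{eq:pg}\\
F(x^+)-F(\bar x)&\le\min\Big\{\frac{1-\sigma}{2\sigma}\|d\|^2,\ \frac12\|x-\bar x\|^2\Big\}.\label{eq:gap}
\end{align}
\end{lemma}
\begin{proof}
The first claim is the optimality condition for $T$.
Add the inequalities
\begin{align*}
f(z)&\ge f(x)+\ip{\nabla f(x)}{z-x}+\tfrac\sigma2\|z-x\|^2,\\
f(x)&\ge f(x^+)+\ip{\nabla f(x)}{d}-\tfrac12\|d\|^2,\\
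g(z)&\ge g(x^+)+\ip{p-\nabla f(x)}{z-x^+},
\end{align*}
and use $\ip pd=\|d\|^2$ to obtain \eqref{eq:pg}.
With $z=\bar x$ and $r=\|x-\bar x\|$ it gives $F(x^+)-F(\bar x)\le r\|d\|-\frac12\|d\|^2-\frac\sigma2r^2$.
Maximizing over $r$, or over $\|d\|$, yields \eqref{eq:gap}.
\end{proof}

\subsection{Strict interpolation data}
\begin{definition}[Strict sets]\label{def:strict}
A finite set $\mathcal S$ of pairs $(z,s)$ is \emph{strict} if there is a real function $c$ on its first components such that
\[
c(z')>c(z)+\ip s{z'-z}\qquad\text{for all }(z,s),(z',s')\in\mathcal S\text{ with }z\ne z'.
\]
\end{definition}

Strictness survives small changes of the second components.
If the first components lie in a subspace $Y$, then it depends only on the restrictions of the second components to $Y$.

\begin{lemma}[Interpolation]\label{lem:interp}\leavevmode
\begin{enumerate}
\item Let $\mathcal S$ be strict and let $\psi:\RR^n\to[0,\infty)$ be convex with $\psi(0)=0$.
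For small $\varepsilon>0$ the function
\[
h(x):=\max_{(z,s)\in\mathcal S}\{c(z)+\ip s{x-z}+\varepsilon\psi(x-z)\}
\]
satisfies $s\in s+\varepsilon\partial\psi(0)\subseteq\partial h(z)$ for all $(z,s)\in\mathcal S$.
\item A finite family $(z_k,s_k)$ is strict if all its \emph{cyclic sums} $\sum_{l=1}^r\ip{s_{k_l}}{z_{k_{l+1}}-z_{k_l}}$ are negative.
Here $r\ge2$, the indices $k_1,\dots,k_r$ are distinct, and $k_{r+1}=k_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For small $\varepsilon$, the term belonging to $(z,s)$ attains the maximum at $x=z$.

(ii) The sums with $r=2$ show that the $z_k$ are distinct.
For $j\ne k$ give the arc $j\to k$ the weight $\ip{s_j}{z_k-z_j}+\delta$, where $\delta>0$ is so small that all cycles still have negative weight.
Let $c(z_k)$ be the largest weight of a walk ending at $k$.
It is finite, and $c(z_k)\ge c(z_j)+\ip{s_j}{z_k-z_j}+\delta$.
\end{proof}

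\section{Auxiliary Results}\label{sec:aux}
This section supplies three tools.
The first builds a problem from a sequence, the second reaches a periodic sequence from rest, and the third is the only place where the failure of the Euclidean property is used.

\subsection{From a sequence to a problem}
\begin{lemma}[Realization]\label{lem:real}
Let $f_0:\RR^n\to\RR$ be convex and differentiable with $D_{f_0}(x,y)\le\frac\ell2\|x-y\|^2$ for some $\ell<1$.
Let $(x_k^+)_{k\ge-1}$ be an eventually periodic sequence in a subspace $Y$ with $x_{-1}^+=x_0^+$.
Suppose that $p_k\in J_Y(d_k)$ for $k\ge1$ and that
\[
\{(x_k^+,\ p_k-\nabla f_0(x_k)|_Y):k\ge1\}
\]
is finite and strict.
Then for every small $\varepsilon>0$ there is a finite $g$ such that $f:=f_0+\frac\varepsilon2|\cdot|^2$ and $g$ satisfy Assumption \ref{ass}, $T$ is single valued, and $(x_k^+)$ is a run from rest.
\end{lemma}
\begin{proof}
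Extend each of the finitely many functionals $p_k$ to an element of $J(d_k)$.
We require two things of $\varepsilon$: the smoothness constant of $f$ stays below one, and $\{(x_k^+,p_k-\nabla f(x_k))\}$ stays strict.
The function $f$ is strongly convex because all norms on $\RR^n$ are equivalent.
Lemma \ref{lem:interp}(i) with $\psi=|\cdot|^2$ gives a finite, strongly convex $g$ with $p_k-\nabla f(x_k)\in\partial g(x_k^+)$.
Hence $T$ is single valued, and $x_k^+=T(x_k)$ for $k\ge1$ by Lemma \ref{lem:pg}.

It remains to find $\hat x$.
Pick $s\in\partial g(x_0^+)$.
The function $x\mapsto\frac12\|x-x_0^+\|^2-f(x)-\ip sx$ is coercive, since the smoothness constant of $f$ is below one.
At a minimizer $\hat x$ we have $\nabla f(\hat x)+s\in J(\hat x-x_0^+)$, which means that $x_0^+=T(\hat x)$.
\end{proof}

\subsection{Reaching a cycle from rest}
A proximal map in a general norm can increase distances, but it cannot increase volumes.

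\begin{lemma}[Proximal maps and volume]\label{lem:vol}
Let $h:\RR^n\to\RR$ be strictly convex and $\Lambda$-Lipschitz for $\|\cdot\|$, and let $P(x):=\argmin_z\{h(z)+\frac12\|z-x\|^2\}$.
Then $P(x)=z$ if and only if $J(x-z)$ meets $\partial h(z)$.
The map $P$ is continuous and onto, it satisfies $\|x-P(x)\|\le\Lambda$, and $\vol P^{-1}(A)\ge\vol A$ for every compact $A$.
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app:vol}.
\end{proof}

\begin{lemma}[Starting from rest]\label{lem:rest}
Let $\beta\in(0,1)$.
Let $(x_k^+,p_k)_{k\in\Z}$ be periodic, with $(x_k^+)$ nonconstant and $p_k\in J(d_k)$.
Suppose that $\{(x_k^+,p_k)\}$ is strict and that the norm is differentiable at two consecutive residuals.
Then there is a cycling sequence $(\tilde x_k^+)_{k\ge-1}$ with $\tilde x_{-1}^+=\tilde x_0^+$, and there are $\tilde p_k\in J(\tilde d_k)$, such that $\{(\tilde x_k^+,\tilde p_k):k\ge1\}$ is finite and strict.
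\end{lemma}
\begin{proof}
\emph{Step 1: the cycle absorbs a ball.}
Apply Lemma \ref{lem:interp}(i) with $\psi(x)=|x|+\sqrt{1+|x|^2}-1$.
The resulting $h$ is strictly convex and $\Lambda$-Lipschitz for some $\Lambda$, and $p_k$ is an interior point of $\partial h(x_k^+)$.
With $P$ as in Lemma \ref{lem:vol}, define
\[
\Phi(y,w):=\big(P(y+\beta w),\ P(y+\beta w)-y\big).
\]
Then $(x_k^+,v_k)$ is an orbit of $\Phi$.
Shift the indices so that the norm is differentiable at $d_1$ and $d_2$.
For $k=1,2$ and $x$ near $x_k$, upper semicontinuity gives $J(x-x_k^+)\subseteq\partial h(x_k^+)$, so $P(x)=x_k^+$.
Thus $\Phi^2$ maps a small closed ball $B$ around $(x_0^+,v_0)$ to the point $(x_2^+,v_2)$.

\emph{Step 2: some fast state falls into the cycle.}
The map $\Phi$ is the composition of
\[
(y,w)\mapsto(y+\beta w,y),\qquad (x,y)\mapsto(P(x),y),\qquad (z,y)\mapsto(z,z-y).
\]
The first and last are linear, with determinants of modulus $\beta^n$ and $1$.
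By Lemma \ref{lem:vol} and Fubini's theorem, $\Phi$ is onto and the compact sets $\Phi^{-j}(B)$ have volume at least $\beta^{-nj}\vol B$.
Suppose that all states in all these sets had $\|w\|\le\Lambda/(1-\beta)$.
Then the positions in $\Phi^{-j}(B)$ would be $O(j)$ and its volume would be $O(j^n)$, a contradiction.
Hence there is an orbit $(y_k,w_k)_{k\in\Z}$ of $\Phi$ that eventually follows the cycle and has $\|w_0\|>\Lambda/(1-\beta)$.

\emph{Step 3: its distant past is nearly straight.}
The residuals $b_k:=\beta w_{k-1}-w_k$ have norm at most $\Lambda$.
Therefore $w:=w_0+\sum_{i\ge0}\beta^ib_{-i}$ is nonzero, and $w_{-j}=\beta^{-j}w+O(1)$ as $j\to\infty$.
We sum these velocities and use that $(y_k)_{k\ge0}$ is bounded.
This gives, uniformly in $k>-j$,
\[
y_k-y_{-j}=\beta^{-j}\big(t_{j,k}\,w+o(1)\big)\qquad\text{with }\beta\le t_{j,k}\le\frac{\beta}{1-\beta}.
\]
Choose $q_j\in J(-w_{-j})$.
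The vectors $\beta^jq_j$ are bounded and $\ip{\beta^jq_j}{w}\to-\|w\|^2$.
Consequently $\ip{q_j}{y_k-y_{-j}}\le-\beta^{-2j}(\beta\|w\|^2-o(1))$, whereas $h(y_k)-h(y_{-j})=O(\beta^{-j})$.
We can thus fix $j$ such that
\begin{equation}\label{eq:launch}
h(y_k)>h(y_{-j})+\ip{q_j}{y_k-y_{-j}}\qquad\text{for all }k>-j.
\end{equation}

Set $\tilde x_k^+:=y_{k-j-1}$ for $k\ge0$ and $\tilde x_{-1}^+:=\tilde x_0^+$.
Then $\tilde d_1=-w_{-j}$, and we take $\tilde p_1:=q_j$.
For $k\ge2$ we have $\tilde d_k=b_{k-j-1}$, and we take $\tilde p_k\in J(\tilde d_k)\cap\partial h(\tilde x_k^+)$, chosen periodically once the cycle is reached.
Definition \ref{def:strict} holds with $c=h$, by \eqref{eq:launch} for $\tilde p_1$ and by strict convexity for the other $\tilde p_k$.
\end{proof}

\subsection{Polygons that gain speed}
Let $Y$ be a normed plane, let $a,b\in Y$ be linearly independent, and let $\alpha\in(0,1)$.
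The strictly concave function $\alpha\log r+(1-\alpha)\log r'$ has a unique maximizer on the bounded convex set $\{r,r'>0:\|ra-r'b\|\le1\}$.
By the Karush--Kuhn--Tucker conditions, a positive pair $(r,r')$ is this maximizer if and only if
\begin{equation}\label{eq:kkt}
u:=ra-r'b\ \text{ has norm one, and some }\nu\in J_Y(u)\text{ satisfies }\ip\nu{ra}=\alpha.
\end{equation}
In that case $\ip\nu{r'b}=\alpha-1$.

\begin{definition}[Speed ratio and gain]
We set $\rho_\alpha(a,b):=r'/r$.
A \emph{polygon} is the list $(a_1,\dots,a_m)$, $m\ge3$, of successive edge vectors of a convex polygon in $Y$ with no three vertices collinear, in either orientation.
Its \emph{gain} is $\Gamma_\alpha:=\prod_{i=1}^m\rho_\alpha(a_i,a_{i+1})$, with indices taken modulo $m$.
\end{definition}

Condition \eqref{eq:kkt} is preserved under limits and its solution is unique, so $\rho_\alpha(a,b)$ is continuous in $(\alpha,a,b)$.
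The condition describes a particle that hits a wall with normal $\nu$ at velocity $ra$, is pushed in the steepest descent direction $-u$, and leaves at velocity $r'b$.
For $\alpha=1/2$ the normal velocity is exactly reversed.
In a Euclidean plane such a collision preserves speed, so $\Gamma_{1/2}=1$ for every polygon.
The next lemma is the converse.

\begin{lemma}[Existence of a gaining polygon]\label{lem:poly}
Every non-Euclidean normed plane contains a polygon with $\Gamma_{1/2}>1$.
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app:poly}.
\end{proof}

\section{Main Results}\label{sec:main}
Section \ref{ssec:conv} proves the positive results.
Section \ref{ssec:char} turns a gaining polygon into a cycle, in which the speed gained in collisions makes up for the speed lost through $\beta<1$.
Section \ref{ssec:third} uses a different orbit, in high dimension, to reach the threshold $1/3$.

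\subsection{Linear convergence in an arbitrary norm}\label{ssec:conv}
\begin{theorem}[Safe momentum parameters]\label{thm:conv}
Let Assumption \ref{ass} hold and let $\beta\in[0,1)$.
Every run from rest satisfies \eqref{eq:rate} for all $k\ge0$ in each of the following cases.
\begin{enumerate}
\item $\beta\le1/3$ and $\overline M=(1+\frac23\sigma\zeta)^{-1}$, where $\zeta:=1-9\beta^2+3\sigma\beta^2>0$.
\item Some Euclidean norm lies between $\|\cdot\|$ and $D\|\cdot\|$, the number $\theta:=\sqrt{1-D^{-2}}$ satisfies $\delta:=\frac14(1-\beta^2)-\theta>0$, and $\overline M=(1+\sigma\delta)^{-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\Delta_k:=F(x_k^+)-F(\bar x)$ and let $p_k$ be given by Lemma \ref{lem:pg}.
We have $v_0=0$, and $\Delta_0\le\frac12\|\hat x-\bar x\|^2$ by \eqref{eq:gap}.
In each case we define $E_k\ge\Delta_k$ with $E_0=\Delta_0$ and show that $E_k\le\overline ME_{k-1}$.

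(i) Let $E_k:=\Delta_k+\frac16\|v_k\|^2$, $a:=\|d_k\|$ and $w:=\|v_{k-1}\|$.
Then
\begin{align*}
E_{k-1}-E_k
&\underset{(1)}\ge\frac12a^2-\beta aw+\frac\sigma2\beta^2w^2+\frac16w^2-\frac16(a+\beta w)^2\\
&=\frac13(a-2\beta w)^2+\frac\zeta6w^2=:Q.
\end{align*}
At (1) we used \eqref{eq:pg} with $z=x_{k-1}^+$, together with $\|v_k\|\le a+\beta w$.
On the other hand,
\begin{align*}
E_k
&\underset{(2)}\le\frac{1-\sigma}{2\sigma}a^2+\frac16(a+\beta w)^2
\underset{(3)}\le\Big(\frac{1-\sigma}{2\sigma}(3\zeta+24\beta^2)+\frac{3\zeta+54\beta^2}6\Big)\frac Q\zeta\\
&\underset{(4)}\le\Big(\frac{(1-\sigma)(3+\sigma)}{2\sigma}+\frac{6+\sigma}6\Big)\frac Q\zeta
\le\frac{3Q}{2\sigma\zeta}.
\end{align*}
At (2) we used \eqref{eq:gap}.
At (3) we used the Cauchy--Schwarz bound $(a-2\beta w+tw)^2\le(3+6t^2/\zeta)Q$ for $t=2\beta$ and $t=3\beta$.
At (4) we used $\beta\le1/3$.
The two displays give the claim.

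(ii) After a linear change of coordinates, $\|\cdot\|\le|\cdot|\le D\|\cdot\|$.
Then $|p_k|\le\|p_k\|_*=\|d_k\|$, so
\[
|p_k-d_k|^2\le|d_k|^2-\|d_k\|^2\le\theta^2|d_k|^2.
\]
By \eqref{eq:pg} with $z=x_{k-1}^+$, and then by \eqref{eq:vd},
\[
\Delta_k-\Delta_{k-1}\le\ip{p_k}{v_k}+\frac12|d_k|^2\le\frac{\beta^2}2|v_{k-1}|^2-\frac12|v_k|^2+\theta|d_k||v_k|.
\]
Since $|d_k|\le|v_k|+|v_{k-1}|$, the last term is at most $\frac{3\theta}2|v_k|^2+\frac\theta2|v_{k-1}|^2$.
Hence $E_k:=\Delta_k+(\frac{\beta^2+\theta}2+\delta)|v_k|^2$ satisfies
\[
E_{k-1}-E_k\ge\delta(|v_k|^2+|v_{k-1}|^2).
\]
Finally, \eqref{eq:gap} gives $E_k\le\sigma^{-1}(|v_k|^2+|v_{k-1}|^2)$.
\end{proof}

\subsection{Characterizing Euclidean norms}\label{ssec:char}
\begin{proposition}[A strict cycle in every non-Euclidean plane]\label{prop:cycle}
Let $Y\subseteq\RR^n$ be a two dimensional subspace on which the norm is not Euclidean, and let $\kappa>0$.
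There is $\beta_0\in(0,1)$ with the following property.
For every $\beta\in(\beta_0,1)$ there is a periodic sequence $(x_k^+,p_k)_{k\in\Z}$, with $(x_k^+)$ nonconstant in $Y$ and $p_k\in J(d_k)$, such that
\begin{enumerate}
\item both $\{(x_k^+,p_k)\}$ and $\{(x_k-\kappa p_k,p_k)\}$ are strict;
\item the norm of $Y$ is differentiable at two consecutive residuals.
\end{enumerate}
\end{proposition}
\begin{proof}
We prescribe the residuals.
Let $(d_k)$ be periodic in $Y$ with zero sum over a period.
Then $v_k:=-\sum_{j\ge0}\beta^jd_{k-j}$ is also periodic with zero sum.
Its partial sums define a periodic sequence $(x_k^+)$ with $x_0^+=0$ that satisfies \eqref{eq:vd} and depends linearly on $(d_k)$.
To treat both sets in (i) together, we let $z_k$ stand either for $x_k^+$ throughout or for $x_k-\kappa p_k$ throughout.

\emph{Step 1: flights and collisions.}
Take the polygon $(a_1,\dots,a_m)$ of Lemma \ref{lem:poly}.
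Fix an integer
\begin{equation}\label{eq:M}
M>4+4\kappa\max\{|p|^2:\|p\|_*\le1\}
\end{equation}
so large that $\alpha:=\frac12+\frac3{4M}$ still has $\Gamma_\alpha>1$.
Let $r_i,r_i',u_i,\nu_i$ satisfy \eqref{eq:kkt} for $(a_i,a_{i+1})$, extend $\nu_i$ to an element of $J(u_i)$, and put
\[
\rho_i:=\frac{r_i'}{r_i},\qquad t_i:=\sum_{j\ge0}(\rho_i\cdots\rho_{i+j})^{-1},\qquad\lambda_i:=\frac{t_i}{Mr_i}.
\]
The series converges because $\Gamma_\alpha>1$, and $\rho_it_i=1+t_{i+1}$.
By \eqref{eq:kkt},
\begin{equation}\label{eq:coll}
t_ia_i-M\lambda_iu_i=(1+t_{i+1})a_{i+1},\qquad
\ip{\nu_i}{t_ia_i}=\Big(\frac M2+\frac34\Big)\lambda_i,\qquad
\ip{\nu_i}{a_{i+1}}<0.
\end{equation}
One period consists of flight $1$, collision $1$, \dots, flight $m$, collision $m$.
Flight $i$ has $K_i:=\lceil\log(1+1/t_i)/\log(1/\beta)\rceil$ steps, with $(d_k,p_k)=(0,0)$.
Collision $i$ has $M$ steps, with $(d_k,p_k)=\lambda_i(u_i,\nu_i)$.
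By \eqref{eq:coll} the residuals sum to $-\sum_ia_i=0$.

\emph{Step 2: the orbit as $\beta\uparrow1$.}
Let $V_i$ be the last velocity of flight $i$.
Then
\[
V_{i+1}=\beta^{K_{i+1}}\Big(\beta^MV_i-\sum_{j=0}^{M-1}\beta^j\lambda_iu_i\Big),\qquad\beta^{K_i}\to\frac{t_i}{1+t_i}<1.
\]
The limiting cyclic linear system is nonsingular, and \eqref{eq:coll} shows that $V_i=t_ia_i$ solves it.
Hence $V_i\to t_ia_i$.
The velocities of flight $i$ are $\beta^{-j}V_i$ for $0\le j<K_i$, and $1-\beta$ times their sum tends to $a_i$.
The velocity at step $j$ of collision $i$ tends to $t_ia_i-j\lambda_iu_i$.
Thus the orbit, scaled by $1-\beta$, tends to a translate of the polygon, with flights tending to edges and collisions to vertices.

For $\beta$ near one the vectors $u_i$ span $Y$, since their span contains $V_1$ and $V_2$.
The flight points of one period are also distinct.
Indeed, nonadjacent edges are disjoint, and a linear functional that is positive on $a_i$ and $a_{i+1}$ increases strictly along flight $i$, collision $i$ and flight $i+1$.

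\emph{Step 3: each collision lies behind its own wall.}
Let $y_i$ be the last point of flight $i$, and define the height $H_i(x):=\ip{\nu_i}{x-y_i}/\lambda_i$.
By \eqref{eq:coll}, the height of the $j$th point $x_k^+$ of collision $i$ tends to
\[
\sum_{l=1}^j\Big(\frac M2+\frac34-l\Big)=\frac j2\Big(M+\frac12-j\Big),\qquad1\le j\le M.
\]
These numbers are distinct and at least $M/4$.
Replacing $x_k^+$ by $x_k-\kappa p_k$ adds $1-\kappa|\nu_i|^2$ to each of them.
By \eqref{eq:M}, the limiting heights exceed one for both choices of $z_k$.

On flights we have $z_k=x_k^+$.
Along flight $i$ the height $H_i$ increases to zero.
Along flight $i+1$ it decreases from a value that tends to $(3-M)/4<0$.
On all remaining flights and collisions $H_i(z_k)\to-\infty$ uniformly, because the vertex between $a_i$ and $a_{i+1}$ is the unique maximizer of $\nu_i$ over the polygon.

From now on fix any $\beta$ close enough to one.
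Then $H_i(z_k)>1$ on collision $i$, with distinct values, and $H_i(z_k)<1$ elsewhere.
The convex function $G:=\sum_i\lambda_i^2[H_i-1]_+$ is therefore differentiable at each $z_k$, with gradient $p_k$.
Split the indices of one period into $m+1$ classes: one for each collision and one for all flights.
We have $D_G(z_j,z_k)>0$ when $j$ and $k$ are in different classes.
A cyclic sum equals $-\sum_lD_G(z_{k_{l+1}},z_{k_l})$, so it is negative whenever it meets two classes.

\emph{Step 4: a perturbation handles the remaining cyclic sums.}
Choose two consecutive flight indices $k_0-1,k_0$, and let $y$ be the midpoint of their positions.
By Fact \ref{fact:J}, the norm of $Y$ is differentiable at some $u\in Y$ so close to $v_{k_0}$ that $\ip{J_Y(u)}{v_{k_0}}>0$.
There is then an inner product $Q$ on $Y$ with $Q(v_{k_0}/2,\cdot)=J_Y(u)$.
For each flight index $k$ choose $b_k\in Y$ and $q_k\in J(b_k)$ with
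\[
q_k|_Y=Q(x_k^+-y,\cdot),
\]
taking $b_{k_0}=u$ and $b_{k_0-1}=-u$.
For $\eta>0$ define
\[
(d_k^\eta,p_k^\eta):=
\begin{cases}
\eta\,(b_k,q_k)&\text{on flights},\\
\big(\lambda_i+\eta\omega_i+\eta\ip{\nu_i}{x_k^+}\big)(u_i,\nu_i)&\text{on collision }i.
\end{cases}
\]
Since the $u_i$ span $Y$, we can choose constants $\omega_i$, independent of $\eta$, for which the $d_k^\eta$ sum to zero.
We have $p_k^\eta\in J(d_k^\eta)$, property (ii) holds, and the new points $z_k^\eta$ tend to $z_k$ as $\eta\downarrow0$.

Cyclic sums that meet two classes remain negative for small $\eta$.
In a cyclic sum within collision $i$, the part with coefficient $\lambda_i+\eta\omega_i$ telescopes.
After division by $\eta$, a cyclic sum within collision $i$ or within the flights therefore tends, respectively, to
\[
-\frac12\sum_l\ip{\nu_i}{x^+_{k_{l+1}}-x^+_{k_l}}^2
\qquad\text{or}\qquad
-\frac12\sum_lQ\big(x^+_{k_{l+1}}-x^+_{k_l},\,x^+_{k_{l+1}}-x^+_{k_l}\big).
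\]
The first limit is negative by Step 3 and the second by Step 2.
Lemma \ref{lem:interp}(ii) now gives (i) for small $\eta$.
\end{proof}

\begin{theorem}[Convergence for all $\beta$ characterizes Euclidean norms]\label{thm:char}
Let $\|\cdot\|$ be a non-Euclidean norm on $\RR^n$.
There is $\beta_0<1$ such that the following hold for every $\beta\in(\beta_0,1)$.
\begin{enumerate}
\item There is a problem satisfying Assumption \ref{ass}, with $f$ quadratic, $g$ finite and $T$ single valued, on which a run from rest cycles.
\item There is a problem satisfying Assumption \ref{ass}, with $g=0$, that has a nonconstant periodic run.
\end{enumerate}
Consequently, a norm on $\RR^n$ is Euclidean if and only if every run from rest converges, for every $\beta\in[0,1)$ and every problem satisfying Assumption \ref{ass}.
\end{theorem}
\begin{proof}
By the theorem of Jordan and von Neumann \cite{JvN}, a norm that obeys the parallelogram law is Euclidean.
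Our norm therefore violates this law on some two dimensional subspace $Y$.
Choose $\kappa$ with $|\cdot|^2\le\kappa\|\cdot\|^2$ and apply Proposition \ref{prop:cycle}.

(i) Apply Lemma \ref{lem:rest} in the plane $Y$ to $(x_k^+,p_k|_Y)$.
Then apply Lemma \ref{lem:real} to the resulting sequence, with $f_0=0$.

(ii) Lemma \ref{lem:interp}(i) with $\psi=|\cdot|^2$ gives a strongly convex $h$ with $p_k\in\partial h(x_k-\kappa p_k)$.
Let
\[
f(x):=\min_z\Big\{h(z)+\frac1{2\kappa}|x-z|^2\Big\}
\]
be its Euclidean Moreau envelope.
It is strongly convex, and $D_f(x,y)\le\frac1{2\kappa}|x-y|^2\le\frac12\|x-y\|^2$.
Moreover $\nabla f(x_k)=p_k\in J(d_k)$, so $x_k^+\in T(x_k)$.

The final equivalence follows from (i) and from the theorem of Li and Wang, or from Theorem \ref{thm:conv}(ii) with $D=1$.
\end{proof}

\begin{remark}
If the norm is strictly convex, as $\ell_p$ is for $1<p<\infty$, then $T$ is single valued in (ii) as well.
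Theorem \ref{thm:conv}(ii) shows that $\beta_0$ must depend on the norm, because it has to approach one as $D\downarrow1$.
\end{remark}

\subsection{Sharpness of the threshold $1/3$}\label{ssec:third}
\begin{theorem}[Failure at every $\beta>1/3$]\label{thm:third}
For every $\beta\in(1/3,1)$ there is an integer $N$ with the following property.
If $(\RR^n,\|\cdot\|)$ has a subspace linearly isometric to $\ell_1^N$, then there is a problem satisfying Assumption \ref{ass}, with $g$ finite and $T$ single valued, on which a run from rest cycles.

This applies to $\ell_1^m$ and to the nuclear norm on $m\times m$ matrices when $m\ge N$.
It applies to $\ell_\infty^m$ and to the spectral norm on $m\times m$ matrices when $m\ge2^N$.
\end{theorem}
\begin{proof}
The listed cases follow by using diagonal matrices and the isometry $x\mapsto(\ip\xi x)_{\xi\in\{\pm1\}^N}$ from $\ell_1^N$ into $\ell_\infty^{2^N}$.
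For the main claim we verify the hypotheses of Lemma \ref{lem:real}, working in $Y=\ell_1^N$ until Step 5.

Since $\beta>1/3$, we can fix $\gamma\in(0,1/2)$ with $\gamma+\frac\beta{1-\beta}>1$.
Fix $\ell\in(2\gamma,1)$.
The affine function
\[
\Psi(\theta):=\theta\,\frac{\beta}{1-\beta}\big(1-\gamma(1-\beta)\big)-\big(1-\gamma(1+\beta)\big)
\]
has $\Psi(0)<0$ and $\Psi(1)=\gamma+\frac\beta{1-\beta}-1>0$.
Fix $\theta\in(0,1)$ slightly above its root, so that
\begin{equation}\label{eq:theta}
0<\Psi(\theta)<b:=\theta\big(1-\gamma(1+\beta)\big).
\end{equation}
Below, $N$ is large, and implied constants depend only on $\beta,\gamma,\ell,\theta$.

\emph{Step 1: the sequence.}
Extend the standard basis $e_0,\dots,e_{N-1}$ to all integer indices by $e_{j+N}=-e_j$.
Put $A:=1/(1-\beta)$ and $B_i:=A(1-\beta^i)$, and define the $2N$-periodic sequence
\[
z_k:=\sum_{i=0}^{N-1}\Big(B_{i+1}-\frac{B_N}2\Big)e_{k-i}.
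\]
Its velocities are $z_k-z_{k-1}=\sum_{i=0}^{N-1}\beta^ie_{k-i}$, so its residuals are $-(1+\beta^N)e_k$.
Its extrapolated points are
\begin{equation}\label{eq:y}
y_k:=z_k-(1+\beta^N)e_k=\sum_{l=0}^{N-1}\Big(A\beta^{N+1-l}-\frac{A(1+\beta^N)}2\Big)e_{k+l}.
\end{equation}
To reach it from rest, define
\[
\tilde z_k:=-\frac{B_N}2\sum_{j=0}^{N-1}e_j+\sum_{j=0}^kB_{k-j+1}e_j,\qquad-2\le k\le N-1.
\]
Then $\tilde z_{-2}=\tilde z_{-1}$.
For $0\le k<N$ the residual is $-e_k$, the extrapolated point is $\tilde y_k:=\tilde z_k-e_k$, and
\begin{equation}\label{eq:delta}
\delta_k:=\tilde z_k-z_k=\sum_{i=k+1}^{N-1}(B_N-B_{i+1})e_{k-i},\qquad0\le B_N-B_{i+1}\le A\beta^{i+1}.
\end{equation}
Thus $\|\delta_k\|_1=O(1)$, and $\delta_k$ is a combination of $e_{k+1},\dots,e_{N-1}$ with nonpositive coefficients.
Also $\delta_{N-2}=\delta_{N-1}=0$, so the two sequences join with equal positions and velocities.
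We take $(x_k^+)_{k\ge-1}$ to be the cycling sequence
\[
\tilde z_{-2},\ \tilde z_{-1},\ \dots,\ \tilde z_{N-1},\ z_N,\ z_{N+1},\ \dots
\]

\emph{Step 2: the smooth term.}
Let $H$ be an even function with $H'(t)=\max(-\gamma,\min(\gamma,\ell t))$, and set
\[
w_j:=e_j-\frac\beta N\sum_{i=1}^{N-1}e_{j+i},\qquad f_0(x):=\sum_{j=0}^{N-1}H(\ip{w_j}x).
\]
Since $w_{j+N}=-w_j$, any $N$ consecutive indices give the same sum.
By \eqref{eq:y}, the point $y_k$ is within $O(1)$ of $-\frac A2\sum_{l=0}^{N-1}e_{k+l}$ in the $\ell_1$ norm.
For $0\le l<N$ it follows that
\begin{align*}
\ip{w_{k+l}}{y_k}
&=A\beta^{N+1-l}-\frac A2+\frac{A\beta}2\cdot\frac{N-1-2l}N+O(1/N)\\
&=-\frac12+A\beta\Big(\beta^{N-l}-\frac lN\Big)+O(1/N)
\underset{(1)}\le-\frac12+O(1/N).
\end{align*}
At (1) we used $\beta^{N-l}\le l/N+\beta^N$, which holds by convexity in $l$.
The same upper bound holds at $\tilde y_k$, because $\|\tilde y_k-y_k\|_1=O(1)$ and $\ip{e_{k+l}}{\tilde y_k-y_k}\le\beta^N$.
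As $\gamma/\ell<1/2$, we have $H'=-\gamma$ at all these arguments.
Therefore the gradient of $f_0$ at $y_k$, and at $\tilde y_k$ when $0\le k<N$, equals
\begin{equation}\label{eq:grad}
-\gamma\sum_{l=0}^{N-1}w_{k+l}=-\sum_{l=0}^{N-1}\gamma_le_{k+l},\qquad\gamma_l:=\gamma\Big(1+\beta\,\frac{N-1-2l}N\Big).
\end{equation}

\emph{Step 3: the subgradients.}
Let $\tau_0:=1+\beta^N-\gamma_0$ and $\tau_l:=\theta(1-\gamma_l)$ for $1\le l<N$.
These numbers lie in $[b,1]$, and $0\le\tau_{l+1}-\tau_l\le1/N$ for $1\le l\le N-2$.
Define
\[
s_k:=-\sum_{l=0}^{N-1}\tau_le_{k+l}\quad(k\in\Z),\qquad
\tilde s_k:=s_k+\beta^N\Big(e_k-\sum_{j=k+1}^{N-1}e_j\Big)\quad(0\le k<N).
\]
By \eqref{eq:grad}, the coefficient of $e_k$ is $-(1+\beta^N)$ in $s_k+\nabla f_0(y_k)$ and $-1$ in $\tilde s_k+\nabla f_0(\tilde y_k)$.
All their other coefficients have modulus at most $\theta+(1-\theta)\gamma(1+\beta)+\beta^N<1$.
Hence
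\[
s_k+\nabla f_0(y_k)\in J_Y\big(-(1+\beta^N)e_k\big),\qquad\tilde s_k+\nabla f_0(\tilde y_k)\in J_Y(-e_k).
\]

\emph{Step 4: the pairs $(z_k,s_k)$ and $(\tilde z_k,\tilde s_k)$ form a strict set.}
Put $\psi_m:=\ip{s_0}{z_m-z_{m-1}}$.
Then $\psi_{m+N}=-\psi_m$, and
\begin{align*}
\psi_0&=-\tau_0+\sum_{i=1}^{N-1}\beta^i\tau_{N-i}\longrightarrow\Psi(\theta)\qquad(N\to\infty),\\
\psi_m&=\beta\psi_{m-1}-(1+\beta^N)\tau_m\qquad(1\le m<N).
\end{align*}
Let $c_0:=\frac12\min\{\Psi(\theta),\,b-\Psi(\theta)\}$, which is positive by \eqref{eq:theta}.
For large $N$ we get $\psi_m\le-c_0$ for $1\le m\le N$, and hence $\psi_m\ge c_0$ for $-N<m\le0$.
Let $r$ denote the distance from $k-m$ to $2N\Z$.
Since $\ip{s_m}{z_k}=\ip{s_0}{z_{k-m}}$, summation gives
\begin{equation}\label{eq:margin}
\ip{s_k-s_m}{z_k}\ge c_0r.
\end{equation}

To transfer this margin to $\tilde z_k$, we claim that
\[
\ip{s_m-s_k}{e_{k-i}}\le\frac{i+r}N,\qquad1\le i<N.
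\]
We have $\ip{s_k}{e_{k-i}}=\tau_{N-i}$.
If $e_{k-i}\ne-e_m$, then $\ip{s_m}{e_{k-i}}\le\tau_{N-1}\le\tau_{N-i}+i/N$.
If $e_{k-i}=-e_m$, then $r=N-i$ and $\ip{s_m}{e_{k-i}}=\tau_0\le1$.
This proves the claim.
Together with \eqref{eq:delta} and \eqref{eq:margin}, it yields
\begin{equation}\label{eq:margin2}
\ip{s_k-s_m}{\tilde z_k}\ge\big(c_0-O(1/N)\big)r\ge\frac{c_0r}2.
\end{equation}

Now set $c(z_k):=\ip{s_k}{z_k}$ and $c(\tilde z_k):=\ip{s_k}{\tilde z_k}+\frac12\beta^N\|\delta_k\|_1$.
All points have norm $O(N)$, and $\|\tilde s_k-s_k\|_\infty=\beta^N$.
By \eqref{eq:margin} and \eqref{eq:margin2}, points whose indices differ modulo $2N$ are distinct, and their inequalities in Definition \ref{def:strict} hold with margin at least $c_0/2-O(N\beta^N)>0$.
For $z_k$ and $\tilde z_k$ with the same index, we use $\ip{\tilde s_k-s_k}{\delta_k}=\beta^N\|\delta_k\|_1$.
Both inequalities then have margin $\frac12\beta^N\|\delta_k\|_1$, which is positive when the two points differ.

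\emph{Step 5: extension of $f_0$ to the whole space.}
Extend each $\xi\in\{\pm1\}^N$, viewed as a functional on $Y$, to a functional $\hat\xi$ on $\RR^n$ of dual norm one.
Then $\hat e_j:=2^{-N}\sum_\xi\xi_j\hat\xi$ extends $e_j$.
Bessel's inequality for the orthonormal functions $\xi\mapsto\xi_j$ gives
\[
\sum_{j=0}^{N-1}\ip{\hat e_j}x^2\le2^{-N}\sum_\xi\ip{\hat\xi}x^2\le\|x\|^2.
\]
Let $\hat w_j$ be $\hat e_j$ plus an extension of $w_j-e_j$ of dual norm $\beta/N$.
The triangle inequality gives $\sum_j\ip{\hat w_j}x^2\le(1+N^{-1/2})^2\|x\|^2$.
Thus $\sum_jH(\ip{\hat w_j}x)$ is a convex extension of $f_0$ with smoothness constant at most $\ell(1+N^{-1/2})^2$.
This is below one for large $N$, and Lemma \ref{lem:real} completes the proof.
\end{proof}

\section{Verification on an Explicit Instance}\label{sec:example}
The following instance in $\ell_1^3$ can be checked in integer arithmetic.
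Table \ref{tab} defines a sequence with $x_{-1}^+=x_0^+$, continued by $x_{k+3}^+=-x_k^+$ for $k\ge2$.
Its residuals are listed at the limiting value $\beta=1$, and they satisfy $d_{k+3}=-d_k$ for $k\ge4$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$k$&$x_k^+$&$d_k$&$\|d_k\|_1$&$c(x_k^+)$\\
\hline\hline
0&$(-16,22,8)$&&&\\
1&$(-9,6,1)$&$(-7,16,7)$&30&20\\
2&$(-1,-9,-5)$&$(-1,-1,-1)$&3&0\\
3&$(5,-1,-9)$&$(2,-23,-2)$&27&0\\
4&$(9,5,-1)$&$(2,2,-12)$&16&0\\
5&$(1,9,5)$&$(12,2,2)$&16&0\\
6&$(-5,1,9)$&$(-2,12,2)$&16&0\\
\hline
\end{tabular}
\caption{A sequence in $\ell_1^3$ that starts from rest and enters a cycle of length six.}\label{tab}
\end{table}

Each $d_k$ has the sign pattern of $x_k^+$, so $J(d_k)$ is the single vector $p_k=\|d_k\|_1\sign(x_k^+)$.
We check Definition \ref{def:strict} with $c(x_1^+)=20$ and $c=0$ on the cycle.
\begin{enumerate}
\item The six cycle points have norm $15$ and different sign patterns.
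Hence $\ip{p_k}{x_j^+-x_k^+}<0$ whenever $j,k\ge2$ and the two points differ.
\item Since $\|x_1^+\|_1=16$, we have $20+\ip{p_1}{x_j^+-x_1^+}\le20-30<0$ for $j\ge2$.
\item For $k\ge2$ we have $\ip{p_k}{x_1^+-x_k^+}<20$.
It is at most $\|d_k\|_1\le16$ when $k\ne3$, and it is negative when $k=3$.
\end{enumerate}

No coordinate of any $d_k$ vanishes, so $J(d_k)$ depends continuously on $\beta$ near one.
The pairs $(x_k^+,J(d_k)-\varepsilon x_k)$, $k\ge1$, therefore form a strict set for all $(\beta,\varepsilon)$ near $(1,0)$.
By the proof of Lemma \ref{lem:real}, a single $f=\frac\varepsilon2|\cdot|^2$ works for all $\beta$ near one, with $g$ and $\hat x$ depending on $\beta$.
This $f$ satisfies Assumption \ref{ass} with $L=1$ and any $\mu\in(0,\varepsilon/3]$.
Hence, for every sufficiently small $\sigma$, the classical choice $\beta^\star=(1-\sqrt\sigma)/(1+\sqrt\sigma)$ cycles from rest on a problem in $\ell_1^3$ that satisfies Assumption \ref{ass} with $\mu/L=\sigma$.

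\section{Conclusion and Future Work}
The convergence theorem of Li and Wang holds for all $\beta\in[0,1)$ in Euclidean norms and in no other norm.
The part of that range which is valid in every norm is exactly $[0,1/3]$, and the method converges linearly there.

Several questions remain.
Our sharpness example uses a nonsmooth term, so the universal threshold for $g=0$ may exceed $1/3$.
Our cycles with $g=0$ are not shown to be reachable from rest.
We have not determined the threshold of any particular non-Euclidean norm, such as $\ell_p^n$.
It is also natural to ask whether convergence of FISTA, whose momentum increases to one, characterizes Euclidean norms in the same way.

\appendix
\section{Proofs of the Geometric Lemmas}
\subsection{Proof of Lemma \ref{lem:vol}}\label{app:vol}
\begin{proof}
The minimizer defining $P(x)$ exists and is unique, and the stated criterion is its optimality condition.
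Subgradients of $h$ have dual norm at most $\Lambda$, so $\|x-P(x)\|\le\Lambda$.
The map $P$ is locally bounded with a closed graph, hence continuous.
Let $\varphi:=\frac12\|\cdot\|_*^2$.
By Fact \ref{fact:J},
\[
P^{-1}(z)=z+\partial\varphi(\partial h(z)),
\]
which is nonempty.

Let $h_\delta$ and $\varphi_\delta$ be the convolutions of $h$ and $\varphi$ with a smooth probability density supported in the ball of radius $\delta$.
Both are smooth and convex, and $h_\delta$ is strictly convex.
Define
\[
S_\delta(z):=z+\nabla\varphi_\delta(\nabla h_\delta(z)).
\]
For $z\ne z'$, put $p=\nabla h_\delta(z)$ and $p'=\nabla h_\delta(z')$.
Then
\[
\ip{p-p'}{S_\delta(z)-S_\delta(z')}\ge\ip{p-p'}{z-z'}>0,
\]
so $S_\delta$ is injective.
Its Jacobian is the identity plus a product of two positive semidefinite matrices.
Such a product has nonnegative eigenvalues, so the determinant is at least one.
Hence $\vol S_\delta(A)\ge\vol A$.

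As $\delta\downarrow0$, the smoothed functions converge locally uniformly and their gradients stay locally bounded.
Passing to the limit in the subgradient inequalities shows that every cluster point of $S_\delta(z_\delta)$, with $z_\delta\in A$, belongs to $P^{-1}(A)$.
Every open neighborhood of $P^{-1}(A)$ therefore contains $S_\delta(A)$ for small $\delta$.
Outer regularity of Lebesgue measure gives $\vol P^{-1}(A)\ge\vol A$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:poly}}\label{app:poly}
\begin{proof}
Identify the plane with $\RR^2$ and write $\rho=\rho_{1/2}$.
The definition gives
\[
\rho(b,a)=\frac1{\rho(a,b)},\qquad\rho(ta,t'b)=\frac t{t'}\,\rho(a,b)\quad(t,t'>0).
\]
Listing the edges of a polygon in reverse order gives a polygon with the reciprocal gain.
It therefore suffices to prove that the norm is Euclidean when every polygon has $\Gamma_{1/2}=1$.

First we show that any pairwise independent $a,b,c$ satisfy
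\begin{equation}\label{eq:cocycle}
\rho(a,b)\rho(b,c)\rho(c,a)=1.
\end{equation}
This identity is unaffected by permuting the three vectors or by rescaling them by positive numbers.
If the origin is interior to their convex hull, then they rescale to the edges of a triangle, and \eqref{eq:cocycle} holds.
Otherwise one of them, say $b$, is a positive combination of the other two.
Put $d:=-(a+b+c)$.
Then $(a,b,c,d)$ is a polygon, and $(a,c,d)$ rescales to a triangle.
Comparing their gains gives $\rho(a,b)\rho(b,c)=\rho(a,c)$, which is \eqref{eq:cocycle}.

Fix $e\ne0$.
For $a\ne0$ set $\phi(a):=\rho(a,b)\rho(b,e)$, where $b$ is parallel to neither $a$ nor $e$, and set $\phi(0):=0$.
By \eqref{eq:cocycle}, two independent choices of $b$ give the same value.
Two parallel choices can each be compared with a third, so $\phi$ is well defined.
It is positively homogeneous, and it is continuous and positive away from the origin.
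By \eqref{eq:cocycle}, $\rho(a,a')=\phi(a)/\phi(a')$ for independent $a,a'$.

Let $\|u\|=1$ and $\nu\in J(u)$, and consider the reflection $Rx:=x-2\ip\nu xu$.
Suppose that $\ip\nu a=1/2$ and that $a$ is not parallel to $u$.
Then $Ra=a-u$, and \eqref{eq:kkt} holds for $(a,Ra)$ with $r=r'=1$.
Hence $\phi(Ra)=\phi(a)$.
By homogeneity, continuity and $R^2=I$, we get $\phi\circ R=\phi$ everywhere.

We finish with the classical averaging argument.
The set $K:=\{\phi\le1\}$ is compact, has nonempty interior and is invariant under every such $R$.
Since $|\det R|=1$, the positive definite matrix $\Sigma:=\int_Kxx^\top\,dx$ satisfies $R\Sigma R^\top=\Sigma$.
Thus $R\Sigma\nu=\Sigma R^\top\nu=-\Sigma\nu$, so $\Sigma\nu$ is parallel to $u$.
Together with $\ip\nu u=1$, this determines
\[
\nu=\frac{\Sigma^{-1}u}{\ip{\Sigma^{-1}u}u}.
\]
The norm is therefore differentiable away from the origin, and $\log\|x\|-\frac12\log\ip{\Sigma^{-1}x}x$ has zero gradient on the connected set $\RR^2\setminus\{0\}$.
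So $\|x\|^2$ is a constant multiple of $\ip{\Sigma^{-1}x}x$.
\end{proof}

\end{document}
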